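# From Diameter to Radius: Distance Constants of von Neumann Algebras

Claude

*Autonomous unpublished manuscript*

## Abstract

The distance constant, or hyperreflexivity constant, of a von Neumann algebra $M$ compares the distance from an operator to $M$ with the largest distance that a single vector can detect. Upper bounds go back to Christensen and Rosenoer, but few exact values are known. Somasundaram et al. recently showed that the error visible through a softmax is a diameter, and compared it with the radius of an enclosing ball. We carry out this comparison for the orbit of an operator under the commutant of $M$. For injective algebras, we prove that the constant is at most $2$ and characterize the algebras for which it equals $2$. When $M$ and its commutant are properly infinite, as for every type III algebra, the constant is exactly $2$ if $M$ is injective and exactly $3$ otherwise. Rosenoer's bound $2$ is not optimal for any abelian algebra. For infinite-dimensional maximal abelian algebras, we narrow the known range from $[\sqrt{3/2},2]$ to $(\sqrt2,1.606]$. The exact value in that case remains open.

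## 1 Introduction

A von Neumann algebra $M\subset B(H)$ can be recognized one vector at a time. An operator $T$ belongs to $M$ exactly when $Th\in\overline{Mh}$ for every $h\in H$. The distance constant $\kappa(M)$ measures the stability of this test. It is the least constant such that

$$
\operatorname{dist}(T,M)\le\kappa(M)\sup_{\|h\|\le1}\operatorname{dist}(Th,Mh)
\qquad\text{for all }T\in B(H). \tag{1}
$$

The estimates of Christensen (1977) give $\kappa(M)\le4$ when $M$ is injective and $\kappa(M)\le6$ when its commutant $M'$ is properly infinite. Rosenoer (1982) obtained $\kappa(M)\le2$ when $M$ or $M'$ is abelian. Exact values have been harder to find. Davidson and Ordower (1994) showed that the $3\times3$ diagonal matrices have constant $\sqrt{3/2}$, and we know of no larger published lower bound for a diagonal algebra.

Our starting point comes from optimization. Somasundaram et al. (2026) measure an update $S$ of a language-model head modulo the common-row matrices $\mathbf 1a^\top$, which softmax cannot see. They show that the largest visible effect of $S$ on a unit input is the diameter of its rows. They then compare this diameter with the radius of a ball containing the rows, using Jung's theorem and zero-sum dual vectors.

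That comparison is an instance of (1). For maps from $\ell_2$ to $\ell_\infty$, the distance from $S$ to the common-row matrices is the radius, and the pointwise distance is half the diameter. Jung's theorem bounds their ratio by $\sqrt2$. For a von Neumann algebra, the conjugates of $T$ under $M'$ take the place of the rows. This leads to the question we study:

> *How large can the radius of an operator orbit be, relative to its diameter, and which algebras attain the worst case?*

The answer depends on the algebra. Table 1 previews the results. Section 4 states them in full, and Appendices B–G give the proofs. The closest earlier results are those of Pisier (1999, 2006), where the thresholds $2$ and $3$ appear as lower bounds for a supremum over all representations of a $C^*$-algebra. Here the algebra and its Hilbert space are fixed. Appendix A explains the difference.

| Algebra | Earlier bounds | This paper |
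|---|---|---|
| Injective, not of type I | $\kappa\le4$ | $\kappa=2$ |
| $\ell_\infty\bar\otimes B(\ell_2)$ | $\kappa\le2$ | $\kappa=2$ |
| Type III, not injective | $\kappa\le6$ | $\kappa=3$ |
| Maximal abelian, infinite-dimensional | $\sqrt{3/2}\le\kappa\le2$ | $\sqrt2<\kappa\le1.606$ |

**Table 1: Distance constants.** The first two rows are cases of the classification in equation (7).

Throughout, Hilbert spaces are complex and separable. Inner products are linear in the second variable, $|x\rangle\langle y|$ is the operator $h\mapsto\langle y,h\rangle x$, and $\|\cdot\|_1$ and $\|\cdot\|_2$ are the trace and Hilbert–Schmidt norms. A symmetry is a self-adjoint unitary. An algebra is injective if it is the range of a norm-one projection on $B(H)$.

## 2 Pointwise distance

Define

$$
D(T)=\sup\{\|T-UTU\|:\ U\in M'\text{ is a symmetry}\}.
$$

The projection $P$ onto $\overline{Mh}$ belongs to $M'$ and fixes $h$. Hence $\operatorname{dist}(Th,Mh)=\|P^\perp TPh\|$. Conversely, if a projection $P\in M'$ fixes $h$, then $Mh\subset PH$ and $\|P^\perp Th\|\le\operatorname{dist}(Th,Mh)$. For $U=2P-I$, we have $T-UTU=2(P^\perp TP+PTP^\perp)$. Its norm is twice the larger of the two corner norms. This gives the classical identity

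$$
\boxed{\sup_{\|h\|\le1}\operatorname{dist}(Th,Mh)=\tfrac12D(T).} \tag{2}
$$

**Separated pairs.** Call a pair of vectors $(\xi,\eta)$ *separated* if $\eta\perp M\xi$. For the diagonal matrices, this means that the two vectors have disjoint supports. By (2), every separated pair satisfies

$$
|\langle\eta,T\xi\rangle|\le\tfrac12D(T)\|\xi\|\|\eta\|. \tag{3}
$$

## 3 Geometry of an Operator Orbit

**Diameter and radius.** Let $\mathcal O(T)=\{UTU^*:U\in M'\text{ unitary}\}$. Its diameter is at least $D(T)$. By the Russo–Dye theorem, it equals the norm of the derivation $Q\mapsto QT-TQ$ on $M'$. Every element of $M$ is equidistant from all points of the orbit, so

$$
\boxed{\operatorname{dist}(T,M)=\inf_{a\in M}\ \sup_{Y\in\mathcal O(T)}\|Y-a\|.} \tag{4}
$$

When $M$ is injective, allowing an arbitrary center does not reduce this radius. Appendix B proves this.

**Zero-sum certificates.** Let $M_\perp$ consist of the trace-class operators $X$ with $\operatorname{tr}(aX)=0$ for all $a\in M$. These play the role of zero-sum gradients. Since $M$ is weak-star closed,

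$$
\operatorname{dist}(T,M)=\sup\{|\operatorname{tr}(TX)|:\ X\in M_\perp,\ \|X\|_1\le1\}. \tag{5}
$$

**Decomposing a certificate.** Somasundaram et al. bound a linear objective by splitting its gradient into flows between pairs of rows. We split $X$ into separated pairs. For $X\in M_\perp$ and a random separated pair $(\xi,\eta)$, the remainder $X'=X-\mathbb E|\xi\rangle\langle\eta|$ also lies in $M_\perp$. Equations (3) and (5) give

$$
\boxed{|\operatorname{tr}(TX)|\le\tfrac12D(T)\,\mathbb E\big[\|\xi\|\|\eta\|\big]+\|X'\|_1\operatorname{dist}(T,M).} \tag{6}
$$

## 4 Distance Constants for von Neumann Algebras

Let $z_k$ be the central projection that remains after removing the summands of $M$ of types $\mathrm I_1,\dots,\mathrm I_k$. Call $M$ *large* if $M'z_k$ is infinite-dimensional for every $k$. Every algebra that is not of type I is large. So are $\ell_\infty\bar\otimes B(\ell_2)$ and $I\otimes B(\ell_2)$ on $\ell_2\otimes\ell_2$. Abelian algebras and algebras with finite-dimensional commutant are not large.

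For every injective $M$,

$$
\boxed{\kappa(M)\le2,\qquad \kappa(M)=2\iff M\text{ is large}.} \tag{7}
$$

In particular, an injective factor has constant $2$ exactly when both it and its commutant are infinite-dimensional.

The upper bound comes from averaging over symmetries (Appendix B). For a large algebra, anticommuting matrices give orbits of radius $1$ whose diameters tend to $1$ (Appendix C). Thus no improvement of Jung's type survives. For the remaining algebras, Gaussian fluctuations give a strictly cheaper decomposition in (6) (Appendix E).

**What happens without injectivity?** The center of a smallest ball need no longer lie in $M$, and the radius in (4) can exceed the diameter. If $M$ and $M'$ are properly infinite, then

$$
\boxed{\kappa(M)=\begin{cases}2,&M\text{ injective},\\ 3,&M\text{ not injective}.\end{cases}} \tag{8}
$$

Such an algebra is large, so the first case follows from (7). Appendices B and D prove the second. Equation (8) determines the constant of every type III algebra.

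Our examples control the diameter of the whole orbit. Therefore (7) and (8) remain true if $\kappa$ is defined with $\operatorname{diam}\mathcal O(T)$ in place of $D(T)$. In these cases they identify when Christensen's constants $1$ and $3/2$ for derivations are optimal.

### 4.1 The diagonal algebra

Let $\mathcal D_n$ be the algebra of $n\times n$ diagonal matrices, and put $\kappa_\infty=\sup_n\kappa(\mathcal D_n)$. Every abelian von Neumann algebra has constant at most $\kappa_\infty$. Every infinite-dimensional maximal abelian algebra has constant exactly $\kappa_\infty$. Moreover,

$$
\boxed{\sqrt2<\kappa_\infty\le1.606.} \tag{9}
$$

Diagonal orbits therefore satisfy an inequality of Jung's type, with a constant strictly worse than the Euclidean one. Appendix F proves the reductions and the upper bound by rounding Gaussian vectors to vectors with disjoint supports. Appendix G proves the lower bound using the Cauchy transform on the sphere and a degree argument.

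## 5 Conclusion

Comparing the radius of an orbit with its diameter determines which injective algebras have distance constant $2$. It also gives the exact constant whenever an algebra and its commutant are properly infinite. In that class, the constant detects injectivity. We have not determined $\kappa_\infty$, and equation (8) does not cover noninjective algebras that are finite or have finite commutant.

## References

- W. Arveson. *Ten Lectures on Operator Algebras*. CBMS 55, 1984.
- C. Bär. Lower eigenvalue estimates for Dirac operators. *Math. Ann.* 293, 1992.
- E. Christensen. Perturbations of operator algebras II. *Indiana Univ. Math. J.* 26, 1977.
- A. Connes. Classification of injective factors. *Ann. of Math.* 104, 1976.
- K. R. Davidson and R. H. Levene. 1-hyperreflexivity and complete hyperreflexivity. *J. Funct. Anal.* 235, 2006.
- K. R. Davidson and M. S. Ordower. Some exact distance constants. *Linear Algebra Appl.* 208/209, 1994.
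- Y. Derriennic. Lois « zéro ou deux » pour les processus de Markov. *Ann. Inst. H. Poincaré B* 12, 1976.
- A. Floer, H. Hofer, and D. Salamon. Transversality in elliptic Morse theory for the symplectic action. *Duke Math. J.* 80, 1995.
- P. Hayden, D. Leung, and A. Winter. Aspects of generic entanglement. *Comm. Math. Phys.* 265, 2006.
- *Hyperreflexivity and tensor products*. arXiv:2612.23201, 2026.
- E. Kirchberg. The derivation problem and the similarity problem are equivalent. *J. Operator Theory* 36, 1996.
- D. R. Larson. Hyperreflexivity and a dual product construction. *Trans. Amer. Math. Soc.* 294, 1986.
- E. Lubkin. Entropy of an $n$-system from its correlation with a $k$-reservoir. *J. Math. Phys.* 19, 1978.
- G. Pisier. The similarity degree of an operator algebra. *St. Petersburg Math. J.* 10, 1999.
- G. Pisier. A similarity degree characterization of nuclear $C^*$-algebras. *Publ. RIMS* 42, 2006.
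- R. E. Rietz. A proof of the Grothendieck inequality. *Israel J. Math.* 19, 1974.
- S. Rosenoer. Distance estimates for von Neumann algebras. *Proc. Amer. Math. Soc.* 86, 1982.
- A. Somasundaram, C. Guille-Escuret, A. Moreno, Z. Liu, and E. Xing. Toward a first-principles update geometry for the language-model head. arXiv:2608.22253, 2026.
- M. Takesaki. *Theory of Operator Algebras III*. Springer, 2003.
- S. Wehner and A. Winter. Higher entropic uncertainty relations for anti-commuting observables. *J. Math. Phys.* 49, 2008.

## Appendix A. Related work

**Distance estimates.** Identity (2) and the use of rank-one annihilators are standard (Arveson, 1984; Larson, 1986). Christensen (1977) bounds $\operatorname{dist}(T,M)$ by the orbit diameter in the injective case, and by $3/2$ times the diameter when $M'$ is properly infinite. Appendix B follows his averaging arguments and those of Rosenoer (1982). Its only refinement is to average over symmetries throughout, which saves a factor of two. Davidson and Levene (2006) study spaces with constant $1$ and show that tensoring with $B(H)$ can increase the constant. Recent upper estimates for tensor products appear in arXiv:2612.23201. We supply matching lower bounds for individual algebras and classify the injective algebras for which $2$ can be improved.

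**Similarity degree.** Building on Kirchberg (1996), Pisier bounds the similarity degree of a $C^*$-algebra by its best derivation constant over all representations. The degree is at least $2$ for infinite-dimensional algebras and at least $3$ for nonnuclear ones (Pisier, 1999, 2006). His results already imply that no constant below $2$ works for all algebras with abelian commutant, and we do not claim that consequence as new. They do not determine the constant in a given representation. For example, $\ell_\infty$ is infinite-dimensional but has constant at most $1.606$ on $\ell_2$. Likewise, $I\otimes B(\ell_2)$ and its commutant are nonnuclear but have constant $2$. Equation (8) is a fixed-representation counterpart of his nuclearity theorem. Its proof does not use similarity degree.

**Borrowed techniques.** The framing of the question in terms of diameter and radius comes from Somasundaram et al. (2026), whose pairwise flows resemble our zero-sum decompositions. Appendix C uses the uncertainty relation for anticommuting observables (Wehner and Winter, 2008). Appendix D combines the iteration behind zero–two laws (Derriennic, 1976) with subspaces whose vectors have nearly equal reduced states (Hayden et al., 2006). Appendix F adapts the treatment of a nonlinear Gaussian remainder from Rietz (1974). The operator in Appendix G is a chiral part of the inverse Dirac operator on the sphere, and its estimate is in the spirit of Bär (1992).

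## Appendix B. Averaging by symmetries

In this section, we prove the upper bounds in (7) and (8).

**A random symmetry.** Choose a symmetry $U$ of $\mathbb C^m$ with a law invariant under unitary conjugation. If $m$ is odd, let its trace be $\pm1$ with probability $1/2$ each. If $m$ is even, let its trace be $\pm2$ with probability $1/8$ each, and $0$ otherwise. The law is invariant under $U\mapsto-U$. Write $\mathbb E_0$ for its expectation and $\tau=\operatorname{tr}/m$. Then $\mathbb E_0(\operatorname{tr}U)^2=1$, and

$$
\mathbb E_0U=0,\qquad \mathbb E_0[(\operatorname{tr}U)U]=I/m,\qquad \mathbb E_0[UYU]=\tau(Y)I. \tag{10}
$$

The first two identities follow from invariance. By Schur's lemma, $Y\mapsto\mathbb E_0[UYU]$ acts as a scalar $c$ on traceless matrices. Its trace as a linear map is $1+(m^2-1)c=\mathbb E_0(\operatorname{tr}U)^2=1$. This proves the third.

**Averaging over a subalgebra.** Let $N\subset M'$ be a finite-dimensional unital $*$-subalgebra. Choose $U\in N$ independently in each matrix summand, as above. By (10), $\mathbb E_0[UTU]\in N'$.

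Now let $N\subset M'$ be hyperfinite, that is, generated by an increasing sequence of such subalgebras. A weak cluster point $T_0$ of the corresponding averages satisfies

$$
T_0\in N',\qquad \|T-T_0\|\le D(T),\qquad D(T_0)\le D(T). \tag{11}
$$

The last inequality holds because $D$ is convex, weakly lower semicontinuous, and invariant under conjugation by unitaries of $M'$.

**Injective algebras.** On a separable space, $M$ is injective exactly when $M'$ is hyperfinite (Connes, 1976; Takesaki, 2003, Chapters XV–XVI). Taking $N=M'$ gives $\operatorname{dist}(T,M)\le D(T)$, so $\kappa(M)\le2$.

If a ball with center $C$ and radius $r$ contains $\mathcal O(T)$, then $\|T-UCU\|\le r$ for every symmetry $U\in M'$. Averaging $C$ gives a center in $M$ with no larger radius. This proves the remark after (4).

**Properly infinite commutants.** In this case $M'$ contains a unital copy $N$ of $B(\ell_2)$, which is hyperfinite. Write $H=H_1\otimes\ell_2$, $M=M_1\otimes I$, and $T_0=T_1\otimes I$. Every $X\in(M_1)_\perp$ of trace norm one has the form $\sum_s|x_s\rangle\langle y_s|$ with $\sum_s\|x_s\|^2=\sum_s\|y_s\|^2=1$. The unit vectors

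$$
\xi=\sum_sx_s\otimes e_s,\qquad \eta=\sum_sy_s\otimes e_s
$$

are separated, and $\langle\eta,T_0\xi\rangle=\operatorname{tr}(T_1X)$. Equations (3) and (5) give $\operatorname{dist}(T_0,M)\le D(T_0)/2$. By (11), $\operatorname{dist}(T,M)\le\frac32D(T)$. Hence $\kappa(M)\le3$.

## Appendix C. Orbits whose radius approaches their diameter

In this section, we prove that every large algebra has constant at least $2$. Fix $m$, and let $\gamma_1,\dots,\gamma_m$ be anticommuting symmetries of $\mathbb C^r$, where $r=2^m$. For the $2m$ indices $\alpha=(i,\pm)$, define the projections $p_\alpha=(I\pm\gamma_i)/2$.

**Placing the matrices in $H$.** We first find isometries $V_\alpha:\mathbb C^r\to H$ and states $\varphi_\alpha$ on $M'$ such that

$$
V_\alpha^*QV_{\alpha'}=\delta_{\alpha\alpha'}\varphi_\alpha(Q)I\quad(Q\in M'),
\qquad
V_\alpha^*aV_{\alpha'}=0\quad(a\in M,\ \alpha\ne\alpha'). \tag{12}
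$$

It suffices to find orthogonal projections $Q_\alpha\in M'$ and mutually orthogonal systems of $r\times r$ matrix units $e^\alpha_{st}\in M$ with $e^\alpha_{11}Q_\alpha\ne0$. Indeed, choose a unit vector $\zeta_\alpha$ in the range of $e^\alpha_{11}Q_\alpha$. Then $V_\alpha e_s=e^\alpha_{s1}\zeta_\alpha$ and $\varphi_\alpha(Q)=\langle\zeta_\alpha,Q\zeta_\alpha\rangle$ satisfy (12).

Put $k=2mr$. Every nonzero central summand of $Mz_k$ contains nonzero $k\times k$ matrix units. If the center of $Mz_k$ is infinite-dimensional, take the $Q_\alpha$ to be nonzero orthogonal central projections below $z_k$, and choose matrix units in each $MQ_\alpha$.

Otherwise, largeness gives a factor summand of $Mz_k$ with infinite-dimensional commutant. Choose nonzero orthogonal $Q_\alpha$ in that commutant, and split a $k\times k$ system in the factor into $2m$ diagonal blocks. A nonzero projection in a factor and a nonzero projection in its commutant have nonzero product, as required.

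**The operator.** Define

$$
A=\frac1{\sqrt m}\sum_\alpha V_\alpha p_\alpha,\qquad
B=\frac1{\sqrt m}\sum_\alpha V_\alpha(I-p_\alpha),\qquad T=BA^*.
$$

For $Q\in M'$, equation (12) gives

$$
A^*QA=\bar\varphi(Q)I+\Gamma(Q),\qquad B^*QB=\bar\varphi(Q)I-\Gamma(Q), \tag{13}
$$

where

$$
\bar\varphi=\frac1{2m}\sum_\alpha\varphi_\alpha,\qquad
\Gamma(Q)=\frac1{2m}\sum_i\big(\varphi_{i,+}(Q)-\varphi_{i,-}(Q)\big)\gamma_i.
$$

Taking $Q=I$ shows that $A$ and $B$ are isometries.

**The radius.** For $a\in M$,

$$
\operatorname{tr}(B^*aA)=\frac1m\sum_\alpha\operatorname{tr}\big((I-p_\alpha)V_\alpha^*aV_\alpha p_\alpha\big)=0.
$$

Thus $r^{-1}\operatorname{tr}(B^*(T-a)A)=1$. Since $\|T\|=1$, we obtain $\operatorname{dist}(T,M)=1$.

**The diameter.** For $\Gamma=\sum_ic_i\gamma_i$, anticommutation gives $\Gamma^*\Gamma+\Gamma\Gamma^*=2\sum_i|c_i|^2I$. Hence $\|\Gamma(U)\|\le\sqrt{2/m}$ for every unitary $U\in M'$. By (13),

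$$
UT-TU=(I-BB^*)UBA^*-BA^*U(I-AA^*)-2B\Gamma(U)A^*.
$$

The first two terms are contractions with orthogonal initial spaces and orthogonal ranges. Together they have norm at most one. Therefore

$$
\operatorname{dist}(T,M)=1,\qquad D(T)\le\operatorname{diam}\mathcal O(T)\le1+2\sqrt{2/m}.
$$

Letting $m\to\infty$ proves $\kappa(M)\ge2$.

## Appendix D. Proof of the constant three

In this section, $M$ is not injective, and $M$ and $M'$ are properly infinite. Fix a small $\varepsilon>0$.

**A certificate that resists averaging.** Let $\mathcal K$ consist of the maps $X\mapsto\sum_iv_iXv_i^*$ on the trace class, where the sum is finite, $v_i\in M'$, and $\sum_iv_i^*v_i=I$. This is a convex semigroup of contractions preserving $M_\perp$.

Suppose that there is $c<1$ such that every self-adjoint $X\in M_\perp$ satisfies $\|\Psi X\|_1\le c\|X\|_1$ for some $\Psi\in\mathcal K$. By composing maps, we can make any finite set of such operators arbitrarily small. Separability gives $\Psi_n\in\mathcal K$ with $\Psi_nX\to0$ for all $X\in M_\perp$. A pointwise weak-star cluster point of the adjoints is a contraction that fixes $M$ and has range in $(M_\perp)^\perp=M$. This contradicts noninjectivity.

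Consequently, some self-adjoint $X\in M_\perp$ has $\|X\|_1=2$ and $\|\Psi X\|_1\ge2-\varepsilon$ for all $\Psi\in\mathcal K$. Its trace is zero, so $X=\rho_+-\rho_-$ for density operators $\rho_\pm$. Separate the convex set $\mathcal KX$ from the open ball of radius $2-\varepsilon$. This gives a self-adjoint contraction $S$ with $\operatorname{tr}(S\,\Psi X)\ge2-\varepsilon$ for every $\Psi$. It follows that

$$
\operatorname{tr}\big((I\mp S)\Psi\rho_\pm\big)\le\varepsilon\qquad\text{for all }\Psi\in\mathcal K. \tag{14}
$$

**From states to subspaces.** Choose $n$ and maps $C_\pm:\mathbb C^n\to H$ such that $\rho'_\pm=C_\pm C_\pm^*$ are density operators with $\|\rho'_\pm-\rho_\pm\|_1\le\varepsilon$. Fix an integer $k\ge n^2/\varepsilon^2$.

By Carathéodory's theorem, there are finitely many unitaries $W_\alpha$ on $\mathbb C^n\otimes\mathbb C^k$, with probabilities $\pi_\alpha$, that reproduce the Haar moments of degree at most four in the entries and their conjugates. For a unit vector $h$, let $\sigma_\alpha$ be the reduced density of $W_\alpha h$ on $\mathbb C^n$. The second-moment formula for a uniform unit vector (Lubkin, 1978) gives

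$$
\sum_\alpha\pi_\alpha\|\sigma_\alpha-I/n\|_2^2=\frac{n+k}{nk+1}-\frac1n\le\frac1k. \tag{15}
$$

Let $L$ have orthonormal basis $(e_\alpha)$, and put $K=L\otimes\mathbb C^k$. On $H\otimes L\otimes K$, consider

$$
\widetilde M=M\otimes I_L\otimes B(K),\qquad \widetilde M'=M'\otimes B(L)\otimes I_K.
$$

This algebra is unitarily equivalent to $M$. Indeed, isometries $v_\alpha\in M'$ with $\sum_\alpha v_\alpha v_\alpha^*=I$ identify $M\otimes I_L$ with $M$. The same argument, applied to the commutant, absorbs $B(K)$. We may therefore work with $\widetilde M$.

With the tensor factors reordered, define

$$
A_\pm h=\sum_\alpha\sqrt{n\pi_\alpha}\ e_\alpha\otimes e_\alpha\otimes(C_\pm\otimes I)W_\alpha h.
$$

One copy of $e_\alpha$ lies in $L$ and the other in $K$. The Haar average of $W^*(C_\pm^*C_\pm\otimes I)W$ is $I/n$, so $A_\pm$ are isometries. Put $P_\pm=A_\pm A_\pm^*$ and $\pi=\sum_\alpha\pi_\alpha|e_\alpha\rangle\langle e_\alpha|$.

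The reduced density of $A_\pm h$ on $H\otimes L$ is

$$
\sum_\alpha n\pi_\alpha\,C_\pm\sigma_\alpha C_\pm^*\otimes|e_\alpha\rangle\langle e_\alpha|.
$$

By (15), it is within $n/\sqrt k\le\varepsilon$ of $\rho'_\pm\otimes\pi$ in trace norm. Hence it is within $2\varepsilon$ of $\rho_\pm\otimes\pi$.

For a unitary $U\in M'\otimes B(L)$, the map $\rho\mapsto\operatorname{Tr}_L[U(\rho\otimes\pi)U^*]$ belongs to $\mathcal K$. Write $S$ also for $S\otimes I\otimes I$. Equation (14) now gives $\langle UA_\pm h,(I\mp S)UA_\pm h\rangle\le5\varepsilon$. Since $(I\mp S)^2\le2(I\mp S)$,

$$
\|(I\mp S)UP_\pm\|\le\delta:=\sqrt{10\varepsilon}
\qquad\text{for every unitary }U\in\widetilde M'. \tag{16}
$$

Writing $2I=(I+S)+(I-S)$ also gives $\|P_-UP_+\|\le\delta$.

**The diameter.** Set

$$
T=P_+-P_-+\tfrac12S.
$$

Fix a unitary in $\widetilde M'$, and let primes on $T$, $P_\pm$, and $S$ denote conjugation by it. Then $T-T'=Y_1+Y_2+Y_3$, where

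$$
Y_1=P_+-P_+',\qquad Y_2=P_-'-P_-,\qquad Y_3=\tfrac12(S-S').
$$

These are self-adjoint contractions. By (16), both $S$ and $S'$ are within $\delta$ of $\pm I$ on the ranges of $P_\pm$ and $P'_\pm$. Thus $\|Y_3Y_1\|$ and $\|Y_3Y_2\|$ are at most $2\delta$. Also $\|Y_2Y_1\|\le4\delta$.

The norm of $\sum_iY_i^2$ equals that of the block matrix $[Y_iY_j]$, which is at most $1+8\delta$. Expanding $(T-T')^2$ therefore gives

$$
\operatorname{diam}\mathcal O(T)\le\sqrt{1+32\delta}.
$$

**The radius.** Let $\omega_\pm$ be the states with densities $P_\pm/(nk)$. Tracing out $L$ gives exactly $\rho'_\pm\otimes\pi\otimes I/k$. Since $\rho_+$ and $\rho_-$ agree on $M$,

$$
|\omega_+(a)-\omega_-(a)|\le2\varepsilon\|a\|\qquad(a\in\widetilde M).
$$

Equation (16) gives $\pm\omega_\pm(T)\ge\frac32(1-\delta)$. If $\|a\|\le3$, it follows that $2\|T-a\|\ge3(1-\delta)-6\varepsilon$. If $\|a\|>3$, then $\|T-a\|>3/2$, because $\|T\|\le3/2$. Hence

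$$
\operatorname{dist}(T,\widetilde M)\ge\tfrac32(1-\delta)-3\varepsilon.
$$

Letting $\varepsilon\to0$ proves $\kappa(M)\ge3$ and completes the proof of (8).

## Appendix E. Proof of the strict inequality

In this section, we complete (7). Suppose that $\dim M'z_k\le d$ for some integers $k,d\ge1$. Then $M$ is of type I. We show that, for an absolute constant $c>0$,

$$
\boxed{\kappa(M)\le2\max\left\{\sqrt{1-\frac1{4d}},\ 1-\frac c{k^6}\right\}<2.} \tag{17}
$$

**Reduction to finite dimensions.** Any type I algebra has the form

$$
M=\bigoplus_iL_\infty(\Omega_i)\bar\otimes I_{L_i}\bar\otimes B(K_i)
\quad\text{on}\quad
\bigoplus_iL_2(\Omega_i)\otimes L_i\otimes K_i.
$$

Choose finite-rank projections $E_n\uparrow I$ by retaining finitely many summands, step functions for finite partitions of $\Omega_i$, and finite-dimensional subspaces of $L_i$ and $K_i$. Each compression $M_n=E_nME_n$ is a von Neumann algebra on $E_nH$. Its elements lift to $M$ with the same norm. By (2), the value of $D$ for $E_nTE_n$ and $M_n$ is at most $D(T)$.

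If all $\kappa(M_n)\le C$, there are therefore uniformly bounded $a_n\in M$ with $\|E_n(T-a_n)E_n\|\le CD(T)/2$. Taking a weak cluster point proves

$$
\kappa(M)\le\sup_n\kappa(M_n). \tag{18}
$$

We may thus assume that $H=\bigoplus_j\mathbb C^{m_j\times k_j}$ is finite-dimensional, with $M'$ acting on the left and $M$ on the right. There is a set $J$ of blocks with $\sum_{j\in J}m_j^2\le d$, and $k_j\le k$ outside $J$.

Assume $T\notin M$. Choose $X=\sum_s|x_s\rangle\langle y_s|\in M_\perp$ with

$$
\operatorname{tr}(TX)=\operatorname{dist}(T,M),\qquad \sum_s\|x_s\|^2=\sum_s\|y_s\|^2=1.
$$

Annihilation means that $\sum_sy_{s,j}^*x_{s,j}=0$ in every block. The masses $\mu_j=\frac12\sum_s(\|x_{s,j}\|^2+\|y_{s,j}\|^2)$ sum to one.

**When $J$ carries at least half the mass.** Define states $\varphi(Q)=\sum_s\langle x_s,Qx_s\rangle$ and $\varphi'(Q)=\sum_s\langle y_s,Qy_s\rangle$. Take the random symmetry $U=2P-I\in M'$ from Appendix B. Put $p=\varphi(P)$ and $q=\varphi'(P^\perp)$. Since $\mathbb E_0[UTU]\in M$, equation (3) and Cauchy–Schwarz give

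$$
\begin{aligned}
\operatorname{dist}(T,M)&=\mathbb E_0\operatorname{tr}\big((T-UTU)X\big)\\
&\le D(T)\,\mathbb E_0\Big[\sqrt{pq}+\sqrt{(1-p)(1-q)}\Big]
\le D(T)\sqrt{1-\mathbb E_0(p-q)^2}.
\end{aligned}
$$

For the last step, write $p=\cos^2a$ and $q=\cos^2b$, note that $|p-q|\le|\sin(a-b)|$, and apply Jensen's inequality.

Now $p-q=\frac12(\varphi+\varphi')(U)$. Its conditional expectation given all block traces is $\sum_j\mu_j\operatorname{tr}(U_j)/m_j$. Therefore

$$
\mathbb E_0(p-q)^2\ge\sum_j\frac{\mu_j^2}{m_j^2}\ge\frac1d\Big(\sum_{j\in J}\mu_j\Big)^2\ge\frac1{4d}.
$$

This gives the first term in (17). From now on, assume that $\sum_{j\notin J}\mu_j\ge1/2$.

**A Gaussian fluctuation.** Put $x=\sum_sg_sx_s$ and $y=\sum_sg_sy_s$, where the $g_s$ are independent standard complex Gaussians. Then $\mathbb E|x\rangle\langle y|=X$. Fix a block outside $J$ and drop its index. Define

$$
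\sigma=\|x\|^2+\|y\|^2,\qquad \Delta=xx^*-yy^*.
$$

The Gaussian fourth-moment formula and $\sum_sy_s^*x_s=0$ give

$$
\mathbb E\|\Delta\|_2^2\ge\sum_{s,t}\|x_sx_t^*-y_sy_t^*\|_2^2
=\Big\|\sum_sx_s^*x_s\Big\|_2^2+\Big\|\sum_sy_s^*y_s\Big\|_2^2
\ge\frac{(\mathbb E\sigma)^2}{2k}.
$$

Also $\|\Delta\|_2\le\sigma$, and Minkowski's inequality gives $\mathbb E\sigma^3\le6(\mathbb E\sigma)^3$. By Cauchy–Schwarz,

$$
\mathbb E\|\Delta\|_1\ge\frac{(\mathbb E\|\Delta\|_2^2)^2}{\mathbb E\|\Delta\|_2^3}\ge\frac{\mathbb E\sigma}{24k^2}. \tag{19}
$$

**Rounding one block.** Condition on the Gaussians. Let $Z=\operatorname{sign}\Delta$, with value zero on $\ker\Delta$. Its rank is at most $2k$. Hence $\theta(U)=\operatorname{tr}Z\operatorname{tr}U$ satisfies $|\theta|\le4k$.

For $0<\varepsilon\le1/(8k)$, draw $U$ with density $w=1+\varepsilon\theta$ relative to the law in Appendix B. Set

$$
\xi=w^{-1}e^{\varepsilon Z}(I+U)e^{-\varepsilon Z}x,\qquad
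\eta=w^{-1}e^{-\varepsilon Z}(I-U)e^{\varepsilon Z}y.
$$

Then $\eta^*\xi=0$. By (10), the conditional means of $\xi$ and $\eta$ are $x$ and $y$.

All implicit constants below are absolute. We have $w^{-1}=1-\varepsilon\theta+O(k^2\varepsilon^2)$. The function $\theta$ is odd, and $\mathbb E_0[\theta U]=\tau(Z)I$. Thus every operator $Y$ on the block satisfies

$$
\mathbb E_0[(I+U)Y(I-U)]=Y-\mathcal E(Y),\qquad \mathbb E_0[\theta(I+U)Y(I-U)]=0,
$$

where $\mathcal E(Y)=(I/m)\otimes\operatorname{Tr}_{\mathbb C^m}Y$. This last operator commutes with $Z$ and is unchanged when $Y$ is conjugated by $e^{\varepsilon Z}$. Consequently, in trace norm,

$$
\mathbb E_U|\xi\rangle\langle\eta|=|x\rangle\langle y|-\mathcal E(|x\rangle\langle y|)+O(k^2\varepsilon^2\sigma). \tag{20}
$$

The same expansion gives

$$
\begin{aligned}
\mathbb E_U\|\xi\|^2
&=\|x\|^2+\tau(e^{2\varepsilon Z})\|e^{-\varepsilon Z}x\|^2-2\varepsilon\tau(Z)\|x\|^2+O(k^2\varepsilon^2\sigma)\\
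&=2\|x\|^2-2\varepsilon\operatorname{tr}(Zxx^*)+O(k^2\varepsilon^2\sigma).
\end{aligned}
$$

For $\eta$, the first-order term is $+2\varepsilon\operatorname{tr}(Zyy^*)$. Hence

$$
\mathbb E_U(\|\xi\|^2+\|\eta\|^2)=2\sigma-2\varepsilon\|\Delta\|_1+O(k^2\varepsilon^2\sigma). \tag{21}
$$

**Combining the blocks.** Round the blocks independently given the Gaussians, using $Z=0$ in $J$. The resulting pair $(\xi,\eta)$ is separated. The off-diagonal blocks of $\mathbb E|\xi\rangle\langle\eta|$ equal those of $X$. Since $\mathcal E(X_{jj})=0$, equation (20) bounds the total diagonal error by $O(k^2\varepsilon^2)$.

Apply (6), (19), and (21), together with $\operatorname{dist}(T,M)\le D(T)$ and $\sum_{j\notin J}\mathbb E\sigma_j\ge1$. We obtain

$$
\operatorname{dist}(T,M)\le D(T)\Big(1-\frac{\varepsilon}{48k^2}+O(k^2\varepsilon^2)\Big).
$$

Taking $\varepsilon$ to be a sufficiently small multiple of $k^{-4}$ proves (17).

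## Appendix F. The upper bound for abelian algebras

**Reduction to diagonal matrices.** Let $M$ be abelian and $H$ finite-dimensional. Choose $X$ attaining (5). Its compression to each minimal projection of $M$ has trace zero. A trace-zero matrix has zero diagonal in some orthonormal basis. Thus $X$ annihilates a diagonal algebra $\mathcal D\supset M$, and $\operatorname{dist}(T,M)\le\operatorname{dist}(T,\mathcal D)$. The pointwise distance to $\mathcal D$ is at most that to $M$. This proves $\kappa(M)\le\kappa_\infty$. Equation (18) extends the bound to all abelian algebras.

Conversely, let $M=M'$ be infinite-dimensional. Let $V:\mathbb C^n\to H$ send the standard basis to unit vectors in the ranges of orthogonal projections of $M$. Take a matrix $T_0$, and subtract its diagonal. This changes neither side of (1) for $\mathcal D_n$. For $T=VT_0V^*$, we have $\operatorname{dist}(T,M)\ge\operatorname{dist}(T_0,\mathcal D_n)$.

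For a projection $P\in M$, the matrix $q=V^*PV$ is diagonal and $\|P^\perp TP\|=\|\sqrt{I-q}\,T_0\sqrt q\|$. Include each coordinate $l$ in a random set $E$ independently with probability $q_l$. Given unit vectors $x,y$, put $\xi=1_Ex/\sqrt q$ and $\eta=1_{E^c}y/\sqrt{1-q}$, reading $0/0$ as $0$. This pair is separated, both mean squared norms are at most one, and

$$
\mathbb E\langle\eta,T_0\xi\rangle=\langle y,\sqrt{I-q}\,T_0\sqrt q\,x\rangle.
$$

Equation (3) gives $D(T)\le D(T_0)$. Hence $\kappa(M)=\kappa_\infty$.

**A scalar calculation.** Put $K=1.606$ and $t=1/(1+K)$. For $r,s\ge0$, let $(u,v)$ attain

$$
W(r,s)=\max_{u,v\ge0}\big[2ru+2sv-(u+v)^2-K(u^2+v^2)\big].
$$

Optimality under scaling gives

$$
W=ru+sv=(u+v)^2+K(u^2+v^2). \tag{22}
$$

The maximizer is $(tr,0)$ when $s\le tr$, and $(0,ts)$ when $r\le ts$. Otherwise it is the unconstrained maximizer. Substitution yields

$$
K(K+2)W=(1+K)(r^2+s^2)-2rs-\frac{(tr-s)_+^2+(ts-r)_+^2}{t}.
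$$

Now let $r,s$ be the moduli of independent standard complex Gaussians. Then $\mathbb E[rs]=\pi/4$, and polar coordinates give

$$
\mathbb E(tr-s)_+^2=4\int_0^t\frac{(t-z)^2z}{(1+z^2)^3}\,dz=t(t-\arctan t).
$$

It follows that $\mathbb EW\ge1/K$ exactly when

$$
K\ge\frac\pi2+2(t-\arctan t).
$$

Our choice satisfies this inequality, since $t-\arctan t\le t^3/3-t^5/5+t^7/7<0.0174$.

Define $c=\mathbb E[ru]$, $p=\mathbb E[u(u+v)]$, and $q=\mathbb E[u^2]$. Symmetry and (22) give $\mathbb EW=2c$ and $c=p+Kq$. Since $2Kc\ge1$,

$$
K(2c^2-q)\ge c-Kq=p>0. \tag{23}
$$

**Rounding a certificate.** Take $M=\mathcal D_n$, and choose $X$ and the Gaussian vectors $x,y$ as in Appendix E. Write $x(l)=a_l\alpha_l$ and $y(l)=b_l\beta_l$, where $a_l,b_l\ge0$, $\sum_la_l^2=\sum_lb_l^2=1$, and $\alpha_l,\beta_l$ are standard complex Gaussians. If a coefficient vanishes, use a new independent Gaussian. Since $X_{ll}=0$, the variables $\alpha_l$ and $\beta_l$ are independent.

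Compute $(u_l,v_l)$ from $(|\alpha_l|,|\beta_l|)$. Given the Gaussians, choose independently for each $l$

$$
(\xi(l),\eta(l))=
\begin{cases}
\big(a_l(u_l+v_l)\,\alpha_l/|\alpha_l|,\ 0\big)&\text{with probability }u_l/(u_l+v_l),\\
\big(0,\ b_l(u_l+v_l)\,\beta_l/|\beta_l|\big)&\text{otherwise}.
\end{cases}
$$

The pair is separated, and $\mathbb E\|\xi\|^2=\mathbb E\|\eta\|^2=p$. Write

$$
u_l\frac{\alpha_l}{|\alpha_l|}=c\alpha_l+\phi_l,\qquad
v_l\frac{\beta_l}{|\beta_l|}=c\beta_l+\psi_l.
$$

The remainders have second moment $q-c^2$. By the definition of $c$ and phase invariance, they are orthogonal to $\alpha_l$ and $\beta_l$. They depend only on these two variables, so they are orthogonal to every complex linear form in the underlying Gaussians. Therefore

$$
\mathbb E\big[\xi(l)\overline{\eta(l')}\big]=c^2X_{ll'}+a_lb_{l'}\,\mathbb E\big[\phi_l\overline{\psi_{l'}}\big].
$$

For $l=l'$, both sides vanish, again by phase invariance. The matrix formed by the last term has trace norm at most $q-c^2$ by Cauchy–Schwarz. Applying (6) to $c^2X$ gives

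$$
(2c^2-q)\operatorname{dist}(T,\mathcal D_n)\le\tfrac12\,p\,D(T).
$$

Together with (23), this proves $\kappa_\infty\le1.606$.

## Appendix G. The lower bound from the Cauchy transform

In this section, $M=L_\infty(\mathbb C)$ acts on $L_2(\mathbb C,dA)$. By Appendix F, its constant is $\kappa_\infty$. Define

$$
\lambda(z)=\frac1{1+|z|^2},\qquad
\mathcal Cu(z)=\frac1\pi\int\frac{u(w)}{z-w}\,dA(w),\qquad
T=\lambda^{1/2}\,\mathcal C\,\lambda^{1/2}.
$$

We use $\bar\partial\,\mathcal Cu=u$ and $\int\lambda^2dA=\pi$.

**Mapping properties.** The unitary $x\mapsto x/\lambda$ transfers $T$ to the round sphere with area measure $\lambda^2dA$. There its kernel has modulus $1/(\pi\chi)$, where $\chi(z,w)=|z-w|\sqrt{\lambda(z)\lambda(w)}$ is the chordal distance. Truncation and the Schur test show that $T$ is compact. The rows and columns of this kernel are uniformly bounded in $L_{4/3}$. Hence, on the sphere, $T$ and $T^*$ map $L_2$ to $L_4$ and $L_4$ to $L_\infty$.

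**The radius.** We have $\bar\partial(\bar z\lambda)=\lambda^2$ and $\bar\partial\lambda=-z\lambda^2$. By Liouville's theorem, $Tx_s=y_s$ for

$$
x_0=\lambda^{3/2},\quad y_0=\bar z\lambda^{3/2},\qquad
x_1=-z\lambda^{3/2},\quad y_1=\lambda^{3/2}.
$$

All four functions have squared norm $\pi/2$, and $\bar y_0x_0+\bar y_1x_1=0$. Thus $\sum_s\langle y_s,(T-a)x_s\rangle=\pi$ for every $a\in M$. It follows that $\operatorname{dist}(T,M)\ge1$.

**An extremal corner.** For measurable $q:\mathbb C\to[0,1]$, let $b(q)=\|\sqrt{1-q}\,T\sqrt q\|$. Compactness of $T$ makes $G_q=(TqT^*)^{1/2}$ compact and weak-star-to-norm continuous in $q$. Hence $b(q)^2=\|G_q(1-q)G_q\|$ is weak-star continuous and attains its maximum. Fix a maximizer and put $\mu=1/b(q)$. Indicator functions are included in this maximum, so $D(T)/2\le1/\mu$. It remains to prove $\mu>\sqrt2$.

Choose unit singular vectors with

$$
y=\mu\sqrt{1-q}\,T\sqrt q\,x,\qquad x=\mu\sqrt q\,T^*\sqrt{1-q}\,y.
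$$

The mapping properties show that $x/\lambda$ and $y/\lambda$ are bounded. Put

$$
f=\mathcal C\big(\sqrt{\lambda q}\,x\big),\qquad g=-\mathcal C\big(\sqrt{\lambda(1-q)}\,\bar y\big).
$$

Since $\mathcal C^*u=-\overline{\mathcal C\bar u}$, we have $y=\mu\sqrt{\lambda(1-q)}\,f$ and $x=\mu\sqrt{\lambda q}\,\bar g$. Therefore

$$
\bar\partial f=\mu\lambda q\,\bar g,\qquad \bar\partial g=-\mu\lambda(1-q)\bar f. \tag{24}
$$

The function $\psi=(f,g)$ is not identically zero. It satisfies $|\psi|\le C\lambda^{1/2}$ and $|\bar\partial\psi|\le\mu\lambda|\psi|$.

**A map of negative degree.** Elliptic regularity gives $\psi\in W^{1,p}_{\mathrm{loc}}$ for every finite $p$. In the coordinate $\zeta=1/z$, the function $\widetilde\psi=z\psi$ is bounded and satisfies $|\partial_{\bar\zeta}\widetilde\psi|\le\mu|\widetilde\psi|$. The point $\zeta=0$ is removable, so the same regularity holds there.

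We use the Carleman similarity principle (Floer et al., 1995, Section 2). It states that if $p>2$ and a $\mathbb C^2$-valued $W^{1,p}$ function satisfies $\bar\partial\psi=A\psi$ with $A$ bounded, then locally $\psi$ is an invertible complex $W^{1,p}$ matrix times a holomorphic vector. Here we may take $A=(\bar\partial\psi)\psi^*/|\psi|^2$ away from the zeros, and $A=0$ on them.

It follows that $\psi$, extended by zero at infinity, has finitely many zeros on the sphere. Near each, it is a positive power of the local coordinate times a nonvanishing $W^{1,p}$ vector. Let $N$ be the sum of these powers. The zero at infinity gives $N\ge1$.

The ratio $F=f/g$ therefore extends to a $W^{1,p}$ map of the Riemann sphere to itself. The function $\psi$ is a section of the pullback under $F$ of the tautological line bundle, which has degree $-1$. The indices of its zeros sum to $N$. Thus $\deg F=-N$.

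**The area estimate.** The form $\max(1,|w|)^{-4}dA(w)$ is continuous on the sphere and has integral $2\pi$. The degree formula holds for $W^{1,p}$ maps with $p>2$ by smooth approximation. It gives

$$
2\pi N=\int\frac{|g\,\bar\partial f-f\,\bar\partial g|^2-|g\,\partial f-f\,\partial g|^2}{\max(|f|,|g|)^4}\,dA. \tag{25}
$$

By (24),

$$
0\le g\,\bar\partial f-f\,\bar\partial g=\mu\lambda\big(q|g|^2+(1-q)|f|^2\big)\le\mu\lambda\max(|f|,|g|)^2.
$$

Hence $2\pi\le\mu^2\int\lambda^2dA=\pi\mu^2$, so $\mu\ge\sqrt2$.

**Strictness.** Since $F$ has nonzero degree, it is onto, and $\{z\in\mathbb C:|F(z)|<1\}$ is a nonempty open set. If $\mu=\sqrt2$, equality holds throughout the estimate of (25). On that open set, we then have $\partial F=0$ and $|\bar\partial F|=\mu\lambda$. This makes $\log\lambda$ harmonic there, contradicting $\Delta\log\lambda=-4\lambda^2$. Therefore

$$
\kappa_\infty\ge\frac{2\operatorname{dist}(T,M)}{D(T)}\ge\mu>\sqrt2,
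$$

which completes the proof of (9).
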